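\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{The Price of Not Knowing the Best Statistic\\ in Sampling Online Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online social network can be sampled by several random walks, or statistics. A small pilot eventually identifies the best statistic for any fixed target, but the budget this takes depends on the target. We ask what can be guaranteed for all targets at once. The price of a strategy is the worst-case ratio of its mean squared error to the variance of the best statistic. For $K$ lazy reversible walks with relaxation time at most $\tau$, we show that the optimal price of two-stage sampling is $(1+o(1))\kappa(\tau)K/e$ as $K$ grows. Here $\kappa(\tau)=1$ for $\tau\le3/2$, and $\kappa(\tau)=(2\tau+1)^2/(8(2\tau-1))$ otherwise. To attain this price, the pilot must take almost the whole budget. Fully sequential allocation improves the leading constant by at most a factor $4/e$, and not at all if $\tau\le3/2$. For independent draws, unbiased strategies and fixed allocations have optimal price exactly $K$, so adaptation is worth a factor $e$. Finally, one walk that switches between the graphs has price at most $2K$ for every $\tau$.
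\end{abstract}

\section{Introduction}

The users of an online social network (OSN) are linked by several relations, such as followship and group membership. Each relation supports random walks that estimate the same user averages with different efficiencies. Wang, Ma, Xu and Li \cite{wang} call such a sampler a \emph{statistic}. Their two-stage framework divides a pilot budget evenly among $K$ statistics and gives the rest to the one that looks best. For a fixed network and target, they show that a vanishing pilot fraction suffices to match the best statistic.

That guarantee begins to apply only after the pilot has met the users who determine the variances. For a target such as the number of followers, these may be a few celebrities whom only one statistic reaches, and a statistic that misses them looks efficient. This suggests the following question: \emph{how close to the best statistic can a strategy come for all targets simultaneously, and how large must its pilot be?}

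For independent draws, an even mixture of the statistics loses at most a factor $K$, with no pilot at all \cite{oz,ho}. Sharper guarantees for adaptive allocation assume bounded observations or further moment conditions \cite{neufeld}. We place no condition on the target and obtain four results.
\begin{itemize}
\item Every allocation strategy loses a factor of order $K\tau$, although the variance it competes with already accounts for slow mixing (Theorem \ref{th:all}).
\item For independent draws, the factor $K$ is optimal for unbiased strategies and for fixed allocations (Theorem \ref{th:even}). A biased two-stage strategy lowers it to $(1+o(1))K/e$, which no strategy can improve.
\item We find the sharp constant of two-stage sampling for every $\tau$, and show that the optimal pilot fraction tends to one (Theorems \ref{th:alg} and \ref{th:pilot}, Corollary \ref{cor}).
\item A walk that switches between graphs avoids the factor $\tau$ (Theorem \ref{th:multi}).
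\end{itemize}

Section \ref{s:bg} sets up the samplers. Section \ref{s:prob} defines the price and gives its general limits, and Section \ref{s:two} treats two-stage strategies. Section \ref{s:multi} compares them with multigraph sampling. Sections \ref{s:rel} and \ref{s:con} discuss earlier work and open questions. All proofs are in the appendix.

\section{Graph Sampling with Re-weighting}\label{s:bg}

Let $u$ be the uniform distribution on $V$ users. For a measure $\nu$, write $\nu(\phi)=\sum_v\nu(v)\phi(v)$. The target is $\bar f=u(f)$, where $f$ is an arbitrary real property of the users.

Statistic $k\in\{1,\dots,K\}$, with $K\ge2$, is a reversible Markov kernel $P_k$ with stationary law $\pi_k$. Put
\[
\rho_k=V\pi_k,\qquad \rho=\rho_1+\dots+\rho_K .
\]
For a simple random walk, $\rho_k(v)$ is the degree of $v$ divided by the mean degree. Fix $\tau\ge1$ and $B\ge2$. A network is \emph{admissible} if, for every $k$,
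\begin{itemize}
\item[(A1)] the eigenvalues of $P_k$ on mean-zero functions lie in $[0,1-1/\tau]$;
\item[(A2)] $\rho_k(v)\ge1/B$ for every user $v$.
\end{itemize}
Condition (A1) holds for a lazy walk with relaxation time at most $\tau$, with or without uniform restarts. The case $\tau=1$ is that of independent draws. Condition (A2) holds on a graph with no isolated users and mean degree at most $B$.

Let $\langle\cdot,\cdot\rangle_k$ be the inner product of $L^2(\pi_k)$, let $\Pi_k$ be the projection onto constants, and define
\[
G_k=(I-P_k+\Pi_k/\tau)^{-1},\qquad \Gamma_k=2G_k-I .
\]
Their spectra lie in $[1,\tau]$ and $[1,2\tau-1]$. The Hansen--Hurwitz estimator $\sum_i(f/\rho_k)(X_i)/\sum_i(1/\rho_k)(X_i)$ has asymptotic variance
\[
\sigma_k^2=\langle g_k,\Gamma_kg_k\rangle_k,\qquad g_k=(f-\bar f)/\rho_k .
\]
In particular, $\sigma_k^2\ge u((f-\bar f)^2/\rho_k)$. Expansion in eigenfunctions also gives, for a stationary run,
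\begin{equation}\label{e:var}
\Var\sum_{i=1}^n\phi(X_i)\le n\langle\phi,\Gamma_k\phi\rangle_k\le n(2\tau-1)\pi_k(\phi^2).
\end{equation}
We denote a minimizer of $\sigma_k^2$ by $k^*$ and abbreviate this subscript to $*$.

\section{Worst-Case Mixture Sampling Problem}\label{s:prob}

\subsection{The Price of a Strategy}

Each statistic has $q\ge3$ independent stationary samplers, where $q$ is fixed ($q=5$ in \cite{wang}). One unit of budget reads the next node $v$ of one sampler, together with $f(v)$ and $\rho_1(v),\dots,\rho_K(v)$. For simple random walks, this means that profiles show the degrees and that the mean degrees are known.

A \emph{strategy} knows $K$, $\tau$ and the budget $M$. It makes at most $M$ reads and outputs an estimate $\hat f$. Its choices may be randomized and may depend on everything read so far. Its \emph{price} is
\[
\limsup_{M\to\infty}\ \sup\ \frac{M\,\E(\hat f-\bar f)^2}{\sigma_*^2},
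\]
with $0/0=0$. The supremum is over all targets and all admissible networks with $V\le\exp(M^{1/3})$. The cap on $V$ is used only to discard events of probability $\exp(-\Omega(\sqrt M))$.

The difference from \cite{wang} is that the supremum precedes the limit. Our lower bounds therefore do not contradict the results there for fixed targets. They hold even if the strategy is told the whole network and only $f$ is unknown.

\subsection{Limits of Allocation Decisions}

Define
\begin{equation}\label{e:kappa}
\kappa=\kappa(\tau)=\max_{1\le\gamma\le\tau}\frac{\gamma(2\tau+1-2\gamma)}{2\tau-1}.
\end{equation}
Thus $\kappa=1$ for $\tau\le3/2$, and $\kappa=(2\tau+1)^2/(8(2\tau-1))$ for $\tau\ge3/2$. In all cases $\tau/4\le\kappa\le\tau$.

\begin{theorem}\label{th:all}
Every strategy has price at least
\[
\max\{K/e,\ (K-1)\kappa/4\}.
\]
\end{theorem}

The first bound comes from a small set of users that one unknown statistic reaches about once per $M/K$ reads. It is missed with probability about $1/e$.

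The second bound comes from cancellation. The best walk may alternate between users with large positive and large negative values, which keeps its variance small. If the other statistics see only the negative values, a strategy must report their contribution without knowing whether something offsets it.

\section{Minimax Two-Stage Framework}\label{s:two}

\subsection{Two Benchmark Strategies}

The first benchmark is the implementation in \cite{wang}. It estimates $\sigma_k^2$ from the spread of $q$ Hansen--Hurwitz estimates of equal length, and uses weights inversely proportional to these estimates. We take the limiting convention that statistics with estimated variance zero share all the weight.

\begin{proposition}\label{pr:plug}
This strategy has infinite price for every choice of a nonempty pilot, even when $\tau=1$ and the target is the normalized degree $\rho_1$.
\end{proposition}

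The second benchmark pools the samples by the balance heuristic of Veach and Guibas \cite{vg}. Given independent runs of $n_k$ nodes from each statistic $k$, let $L=\sum_kn_k\rho_k$ and $J(\phi)=\sum(\phi/L)(X)$, where the sum is over all these nodes. By (\ref{e:var}),
\begin{equation}\label{e:bal}
\E J(\phi)=u(\phi),\qquad \Var J(\phi)\le(2\tau-1)\,u(\phi^2/L).
\end{equation}
To center the target, read $n_0=\lceil\sqrt M\rceil$ nodes from the first sampler of every statistic and set
\begin{equation}\label{e:center}
\tilde f=\frac{\sum(f/\rho)(X)}{\sum(1/\rho)(X)},\qquad h=f-\tilde f .
\end{equation}
The \emph{Pooled Statistics} strategy divides the remaining budget evenly among the second samplers and outputs $\tilde f+J(h)$.

\begin{theorem}\label{th:even}
Pooled Statistics is unbiased and has price at most $(2\tau-1)K$. Every unbiased strategy has price at least $K$, and so does every strategy whose allocation is fixed in advance.
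\end{theorem}

The upper bound is a routine extension of the mixture bounds in \cite{oz,ho}. With Theorem \ref{th:all}, it shows that the optimal price is $\Theta(K\tau)$. For $\tau=1$, the lower bounds show that a price below $K$ requires both adaptation and bias.

\subsection{A Two-Stage Strategy and Its Performance}

A \emph{$(c,r)$-strategy} first reads a predetermined number of nodes from each sampler, at most $cM/K$ per statistic. It then selects at most $r$ statistics and reads only from these. Its estimator is unrestricted. The framework of \cite{wang} with pilot fraction $c$ has $r=1$.

\begin{algorithm}
\caption{Truncated Two-Stage Sampling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\delta=K^{-1/10}$ and $r=K^{4/5}$.
\STATE Compute $\tilde f$ and $h$ by (\ref{e:center}). Put $y=|h|/\rho$.
\STATE Read $m=\lfloor(1-\delta/2)M/K\rfloor-n_0$ nodes from the second sampler of every statistic. Summing over all $Km$ nodes, set
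\[
T_k=\frac1\tau\sum\Big(\frac{y^2\rho_k}{\rho}\Big)(X),\qquad T=\sum_kT_k .
\]
Let $S=\{k:T_k>T/r\}$ and $t=K^{1/4}\sqrt T$.
\STATE Read $n=\lfloor\delta M/(4K)\rfloor$ nodes from the third sampler of every statistic. This ends the pilot.
\STATE For each $k\in S$, continue the third sampler for another $n'=\lfloor\delta M/(4r)\rfloor$ nodes.
\STATE Output $\tilde f+J(h\one_{\{y\le t\}})$, with $J$ computed from the third samplers.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} selects the statistics that are most likely to produce the large observations. It also discards values far larger than the pilot led it to expect.

\begin{theorem}\label{th:alg}
Algorithm \ref{alg} is a $(1-K^{-1/10}/4,\ K^{4/5})$-strategy with price at most
\[
\Big(\frac1e+CK^{-1/10}\Big)\kappa K,
\]
where $C$ is an absolute constant.
\end{theorem}

The leading term is entirely due to truncation. If $k^*$ is selected, the retained part of the target is sampled heavily. If it is not, the retained part is small on average. The variance is of lower order in both cases. The error term is not optimized, and the bound improves on Theorem \ref{th:even} only for very large $K$. Its role is to identify the constant.

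\subsection{Minimax Fraction for Pilot Budget}

\begin{theorem}\label{th:pilot}
For every $x>0$, every $(c,r)$-strategy has price at least
\[
\frac{\kappa K}{c}\,x\Big(e^{-x}-\frac r{K-1}\Big).
\]
\end{theorem}

For $K=4$ and $r=1$, as in the experiments of \cite{wang}, the choice $x=1/2$ gives a price above $\kappa/(2c)$.

\begin{corollary}\label{cor}
In (a)--(c), let $K\to\infty$. The statements are uniform in $\tau$ and $B$.
\begin{itemize}
\item[(a)] If $K^{4/5}\le r=o(K)$, the optimal price of $(c,r)$-strategies, minimized over $c\le1$, is $(1+o(1))\kappa K/e$.
\item[(b)] Strategies with $r=o(K)$ attain this price only if $c\to1$.
\item[(c)] If $\tau\le3/2$, the optimal price over all strategies is $(1+o(1))K/e$.
\item[(d)] For fixed $K$ and $r<K-1$, a pilot fraction that tends to zero as $M\to\infty$ gives an infinite price.
\end{itemize}
\end{corollary}

For a fixed target, the pilot only has to rank the statistics. In the worst case it also has to find the users who matter, and that search needs nearly all of the budget.

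\section{Comparison with Multigraph Sampling}\label{s:multi}

So far each sampler stays on its own graph. Consider instead a single walker that, at user $v$, chooses statistic $k$ with probability $\rho_k(v)/\rho(v)$ and takes a step of $P_k$. This is the multigraph walk of Gjoka et al.\ \cite{gjoka}, with the graphs scaled to equal total weight. Start it from its stationary law $K^{-1}\sum_k\pi_k$, run it for $M$ steps, and use the Hansen--Hurwitz weights $1/\rho$.

\begin{theorem}\label{th:multi}
The multigraph walk has price at most $2K$ for every $\tau$. Every crawler that may apply any $P_k$ at any previously visited user has price at least $K/e$.
\end{theorem}

By Theorem \ref{th:all}, every strategy that runs the statistics separately has at least $\tau/64$ times the price of this walk. For $K=4$, the walk has a strictly smaller price than all of them once $\tau\ge42$. The reason is that a user found through one graph can be followed up immediately in another.

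\section{Related Work}\label{s:rel}

\emph{Combining samplers}. The balance heuristic is due to Veach and Guibas \cite{vg}. Owen and Zhou \cite{oz} and He and Owen \cite{ho} prove that an even mixture with control variates loses at most a factor $K$ to the best importance sampler. These are the closest guarantees to ours. He and Owen also optimize the mixture in two stages, evaluating all densities at all pilot points, as Algorithm \ref{alg} does. We show that the factor $K$ is optimal for unbiased strategies, that bias and adaptation together improve it by $e$, and that separately run Markov chains incur a further factor of order $\tau$.

\emph{Adaptive allocation}. Neufeld et al.\ \cite{neufeld} reduce the choice among unbiased estimators to a bandit problem, and approach the best variance under boundedness or moment conditions. Chatterjee and Diaconis \cite{cd} show that empirical variances are unreliable diagnostics in importance sampling. Cai and Rafi \cite{cr} show that small pilots can harm Neyman allocation under heavy tails. Proposition \ref{pr:plug} is an instance of the same phenomenon. Heinrich \cite{heinrich} finds the order of the gain from adaptation for means in mixed-norm spaces, and Tao \cite{tao} finds minimax risks for a Bernoulli mean observed through several channels. We know of no earlier sharp constant for competing with the best sampler on unrestricted targets.

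\emph{Techniques}. Truncation of importance samples is studied by Ionides \cite{ionides}. Lemma \ref{l:lap} uses the tilted-operator method for Markov chain tail bounds \cite{lp}. The chord bound behind (\ref{e:kappa}) is the usual proof of Kantorovich's inequality. Hiding a small set is a standard device for Monte Carlo lower bounds, going back to Bakhvalov. The variance bound in Theorem \ref{th:multi} is a Dirichlet form comparison in the manner of Peskun and Tierney \cite{tierney}.

\section{Conclusions}\label{s:con}

Uniformly over targets, not knowing the best of $K$ separately run statistics costs a factor $\Theta(K\tau)$. The sharp value for two-stage sampling is $(1+o(1))\kappa(\tau)K/e$, and it requires a pilot fraction near one. Switching between graphs reduces the cost to $\Theta(K)$.

Two constants remain open. For fully sequential strategies with $\tau>3/2$, we place the coefficient of $\kappa K$ between $1/4$ and $1/e$. For switching crawlers with general $\tau$, we place the coefficient of $K$ between $1/e$ and $2$. Our upper bounds assume stationary starts and known $\rho_k$. They do not cover frontier sampling, which is not a Markov chain on the users.

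\begin{thebibliography}{99}\footnotesize
\bibitem{wang} X. Wang, R. T. B. Ma, Y. Xu and Z. Li, ``Sampling online social networks via heterogeneous statistics,'' arXiv:1501.02905, 2015.
\bibitem{oz} A. Owen and Y. Zhou, ``Safe and effective importance sampling,'' \emph{J. Amer. Statist. Assoc.}, vol. 95, 2000.
\bibitem{ho} H. Y. He and A. B. Owen, ``Optimal mixture weights in multiple importance sampling,'' arXiv:1411.3954, 2014.
\bibitem{neufeld} J. Neufeld, A. Gy\"orgy, D. Schuurmans and C. Szepesv\'ari, ``Adaptive Monte Carlo via bandit allocation,'' \emph{ICML}, 2014.
\bibitem{vg} E. Veach and L. J. Guibas, ``Optimally combining sampling techniques for Monte Carlo rendering,'' \emph{SIGGRAPH}, 1995.
\bibitem{gjoka} M. Gjoka, C. T. Butts, M. Kurant and A. Markopoulou, ``Multigraph sampling of online social networks,'' arXiv:1008.2565, 2010.
\bibitem{cd} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol. 28, 2018.
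\bibitem{cr} Y. Cai and A. Rafi, ``On the performance of the Neyman allocation with small pilots,'' arXiv:2206.04643, 2022.
\bibitem{heinrich} S. Heinrich, ``Randomized complexity of mean computation and the adaption problem,'' arXiv:2401.14100, 2024.
\bibitem{tao} S. Tao, ``The minimax value of outcome feedback in budget-constrained adaptive sampling,'' arXiv:2611.28252, 2026.
\bibitem{ionides} E. L. Ionides, ``Truncated importance sampling,'' \emph{J. Comput. Graph. Statist.}, vol. 17, 2008.
\bibitem{lp} C. A. Le\'on and F. Perron, ``Optimal Hoeffding bounds for discrete reversible Markov chains,'' \emph{Ann. Appl. Probab.}, vol. 14, 2004.
\bibitem{tierney} L. Tierney, ``A note on Metropolis--Hastings kernels for general state spaces,'' \emph{Ann. Appl. Probab.}, vol. 8, 1998.
\bibitem{gl} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
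\end{thebibliography}

\appendix

Below, $o(1)$ and $O(1)$ refer to $M\to\infty$ with the other parameters fixed. In the lower bounds we may assume that the price is finite. We couple the runs of a strategy on different targets by using the same trajectories and internal randomness. Two runs then agree until they read a user at which the targets differ.

\medskip\noindent\textbf{Proof of Theorem \ref{th:all}:}

\emph{Network I.} Take $V=M^5$ and disjoint sets $H_1,\dots,H_K$ of $N=M^3$ users. Statistic $k$ draws independently from the average of $u$ and the uniform law on $H_k$. This network is admissible. For $A\subset H_k$, the target $f^A=(V/N)\one_A$ has mean $p=|A|/N$. Since $\rho_k\ge V/(2N)$ on $A$ and $\rho_k\ge1/2$ elsewhere,
\begin{equation}\label{e:netone}
\sigma_*^2(f^A)\le2p+2p^2 .
\end{equation}
For large $M$, the run on $f=0$ must output $0$ almost surely. Let $Z_k$ count its reads in $H_k$. Each read falls in $\bigcup_jH_j$ with conditional probability $1/2+o(1)$, so some $k$ satisfies
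\begin{equation}\label{e:zk}
\E Z_k\le(1+o(1))M/(2K).
\end{equation}
Choose $A\subset H_k$ uniformly among the sets of size $2KM^2$, so that $p=2K/M$. By Jensen's inequality, the run avoids $A$ with probability at least
\[
\E\Big(1-\frac{|A|}{N-M}\Big)^{Z_k}\ge e^{-1}-o(1).
\]
Some fixed $A$ is avoided with at least this probability, and on that event the error on $f^A$ is $p$. By (\ref{e:netone}), the price is at least $Mp/(2e)=K/e$.

\emph{Network II.} If $\tau\le3/2$, replace $\tau$ by $1$, which preserves $\kappa$ and shrinks the admissible class, and let $p=1/2$. Otherwise let $p=(2\tau-3)/(4\tau-4)$. Put
\[
z=(\tau-1)p,\qquad \xi=2z/(2\tau-1),
\]
so that $(1+z)(1-\xi)=\kappa$. For a constant $\ell>0$, let $\lambda=\ell/M$ and $\epsilon=(1+z)\lambda/p$.

Take $V=M^3$, with two special users $v_j,w_j$ for each $j<K$. Set
\begin{align*}
\pi_j(v_j)&=(1-p)\epsilon,&\pi_j(w_j)&=p\epsilon,\\
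\pi_k(v_j)&=1/(4K),&\pi_k(w_j)&=1/V\quad(k\ne j).
\end{align*}
Spread the remaining mass of each $\pi_k$ evenly over the other users. Then (A2) holds for large $M$.

Statistic $K$ draws independently. For $k<K$, partition the users into ${\cal C}_k=\{v_k,w_k\}$ and its complement. With probability $1/\tau$, the walk \emph{refreshes} from $\pi_k$. Otherwise it redraws from $\pi_k$ conditioned on its current part. If $Q_k$ denotes conditional expectation given the partition, then
\[
P_k=\Pi_k/\tau+(1-1/\tau)Q_k,\qquad\Gamma_k=I+2(\tau-1)Q_k .
\]
In particular, (A1) holds.

Let $f^0$ equal $-\xi V(1-p)/p$ at every $v_j$ and zero elsewhere. Let $f^k=f^0+(1-\xi)V\one_{w_k}$. All the means are $O(1)$, and $\bar f^k-\bar f^0=1-\xi$. Since $(f^0-\bar f^0)/\rho_K$ is bounded, $\sigma_*^2(f^0)=O(1)$. Hence the output on $f^0$ is $\bar f^0+o(1)$ with probability $1-o(1)$.

Up to a uniformly bounded function, $(f^k-\bar f^k)/\rho_k$ equals $g=(\one_{w_k}-\xi\one_{{\cal C}_k})/(p\epsilon)$. The identity $2(\tau-1)(p-\xi)=\xi$ gives $\Gamma_kg=\one_{w_k}/(p\epsilon)$. Thus
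\[
\sigma_k^2(f^k)=(1+o(1))(1-\xi)/(p\epsilon).
\]
Let $\omega_k$ be the probability that the run on $f^0$ never reads $w_k$. The mean squared error on $f^k$ is at least $(1-\xi)^2\omega_k-o(1)$. As $Mp\epsilon(1-\xi)=\kappa\ell$,
\begin{equation}\label{e:miss}
\text{price}\ \ge\ \kappa\ell\,\limsup_{M\to\infty}\ \max_{k<K}\omega_k .
\end{equation}

Cut each trajectory of statistic $k$ into segments, starting at its first node and at each refresh. The segments are i.i.d., and each contains $w_k$ with probability
\[
\frac{\epsilon p}{1-(1-p)(1-1/\tau)}=\tau\lambda .
\]
So a step $i\ge2$ starts a segment containing $w_k$ with probability $\lambda$. This event is independent of the decision to read step $i$, which depends only on earlier steps, other samplers and internal randomness. The other statistics meet $w_k$ within $M$ steps with probability at most $qKM/V$. If $R_k$ counts the reads from statistic $k$, it follows that
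\[
1-\omega_k\le\lambda\,\E R_k+q\tau\lambda+qKM/V .
\]
Summing gives $\sum_{k<K}(1-\omega_k)\le\ell+o(1)$. For $\ell=(K-1)/2$, some $\omega_k$ is at least $1/2-o(1)$, and (\ref{e:miss}) completes the proof.\hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{pr:plug}:}
Take $V=M^3$ and independent draws. Let $\pi_1$ be the average of $u$ and a point mass at $v$, and let $\pi_k=u$ for $k>1$. For $f=\rho_1$ we have $\bar f=1$ and $\sigma_1^2\le1$.

With probability $1-o(1)$, the statistics $k>1$ see only the value $1/2$, so their estimated variances vanish. With probability at least $1/2-o(1)$, two given samplers of statistic $1$ visit $v$ a different number of times, so its estimated variance is positive. When both events occur, the output is $1/2$. The ratio defining the price is thus at least $(1-o(1))M/8$.\hfill$\square$

\medskip
The upper bounds use two lemmas.

\begin{lemma}\label{l:lap}
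Let $(X_i)$ be a stationary reversible chain satisfying (A1), and let $\phi\ge0$. Let $\zeta\ge0$ satisfy $\pi(\zeta)=1$ and vanish where $\phi$ does. Then
\begin{equation}\label{e:lapone}
\E e^{-\sum_{i\le n}\phi(X_i)}\le e^{-n/\Theta},\quad
\Theta=\pi(\zeta^2/\phi)+\langle\zeta,G\zeta\rangle .
\end{equation}
In particular,
\begin{equation}\label{e:laptwo}
\E e^{-\sum_{i\le n}\phi(X_i)}\le\exp\Big(-n\,\pi\Big(\frac{\phi}{1+\tau\phi}\Big)\Big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:}
Let $R=(1+\phi)^{-1/2}$, also viewed as a multiplication operator. The operator $RPR$ is positive semidefinite, with norm
\[
\Lambda=\max_{\psi\ne0}\frac{\langle\psi,P\psi\rangle}{\pi((1+\phi)\psi^2)} .
\]
Taking $\psi=R^2$ and using $\langle\psi,P\psi\rangle\ge\pi(\psi)^2$ gives $\Lambda\ge\pi(R^2)$. Since $e^{-\phi}\le R^2$, the expectation is at most $\langle R,(RPR)^{n-1}R\rangle\le\Lambda^n$.

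For any $\psi$, put $F=\langle\psi,(I-P)\psi\rangle+\pi(\phi\psi^2)$. Apply Cauchy--Schwarz to $\pi(\psi)=\langle\psi,\zeta\rangle-\langle\psi,\zeta-1\rangle$ to get
\[
\pi(\psi)^2\le F\big[\pi(\zeta^2/\phi)+\langle\zeta-1,G(\zeta-1)\rangle\big]=F(\Theta-\tau).
\]
Also $\Var_\pi\psi+\pi(\phi\psi^2)\le\tau F$. Adding, $\pi((1+\phi)\psi^2)\le\Theta F$, which means $\Lambda\le1-1/\Theta$. This proves (\ref{e:lapone}).

For (\ref{e:laptwo}) with $\phi\not\equiv0$, let $\chi=\phi/(1+\tau\phi)$ and $\zeta=\chi/\pi(\chi)$. Then $G\le\tau I$ gives $\Theta\le1/\pi(\chi)$.\hfill$\square$

\begin{lemma}\label{l:ratio}
Compute $\tilde f$ as in (\ref{e:center}) from $n$ nodes per statistic, and let $U=\sum((f-\bar f)/\rho)(X)$. For $0<\eta<1$,
\[
\E(\tilde f-\bar f)^2\le\frac{\Var\,U}{(1-\eta)^2n^2}+\|f-\bar f\|_\infty^2\,e^{-n\eta^2/(4\tau B)} .
\]
This also holds for a single chain. Moreover, $\|f-\bar f\|_\infty\le V\sigma_*$.
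\end{lemma}

\noindent\textbf{Proof:}
We have $\tilde f-\bar f=U/Z$, where $Z=\sum(1/\rho)(X)$ and $\E U=0$. Since $1/\rho\le B$ and $\sum_k\pi_k(1/\rho)=1$, (\ref{e:laptwo}) gives $\E e^{-aZ}\le e^{-na(1-\tau aB)}$ for $a>0$. With $a=\eta/(2\tau B)$, Markov's inequality yields
\[
\Prob(Z\le(1-\eta)n)\le e^{-n\eta^2/(4\tau B)}.
\]
On this event, use the fact that $\tilde f$ is a convex combination of values of $f$. The last claim follows from $\sigma_*^2\ge u((f-\bar f)^2/\rho_*)$ and $\rho_*\le V$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:even}:}

\emph{Upper bound.} In Lemma \ref{l:ratio}, take $n=n_0$ and $\eta=1/2$. By (\ref{e:var}), $\Var\,U\le2\tau n_0\sigma_*^2$. With $V\le\exp(M^{1/3})$, this gives $\E(\tilde f-\bar f)^2\le o(1)\sigma_*^2$, uniformly in the network and the target. Define
\[
s^2=\langle h/\rho_*,\Gamma_*(h/\rho_*)\rangle_* .
\]
The triangle inequality gives $s\le\sigma_*+\sqrt{2\tau B}\,|\tilde f-\bar f|$. Hence
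\begin{equation}\label{e:s}
u(h^2/\rho_*)\le s^2,\qquad\E s^2\le(1+o(1))\sigma_*^2 .
\end{equation}
Now condition on $\tilde f$ and apply (\ref{e:bal}) with $L\ge(1-o(1))M\rho_*/K$.

\emph{Unbiased strategies.} In Network I, take $k$ as in (\ref{e:zk}). The run on $f=0$ reads some $v\in H_k$ with probability $\omega\le\E Z_k/N$. For $A=\{v\}$, the output has mean $p=1/N$ and vanishes outside an event of probability $\omega$. By Cauchy--Schwarz, its variance is at least $p^2(1/\omega-1)$. By (\ref{e:netone}) and (\ref{e:zk}), the price is at least $K$.

\emph{Fixed allocations.} In Network I, the reads no longer depend on $f$. Take $k$ as in (\ref{e:zk}) and fix a small $\epsilon>0$. Draw $\vartheta$ from a smooth density on $[\epsilon,\epsilon+\epsilon^2]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Put each user of $H_k$ in $A$ independently with probability $\vartheta$.

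The data have Fisher information $I(\vartheta)\le\E Z_k/(\epsilon(1-\epsilon))$. The van Trees inequality \cite{gl} states that $\E(\hat f-\vartheta)^2\ge1/(\E I(\vartheta)+I_0)$. Since $\E(\bar f-\vartheta)^2\le1/N$, we get
\[
M\,\E(\hat f-\bar f)^2\ge2K\epsilon(1-\epsilon)-o(1).
\]
By (\ref{e:netone}), $\E\sigma_*^2\le2\epsilon+10\epsilon^2+o(1)$. Divide, let $M\to\infty$, and then let $\epsilon\to0$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:alg}:}
We have $|S|\le r$, so the budget constraints hold. Condition on line 1 of the algorithm. If $s=0$, the output is exact, so assume $s>0$. The letter $C$ denotes absolute constants. Define
\[
\hat\mu(\phi)=\frac1\tau\sum_{\text{line 2}}\phi(X),\qquad
\mu(\phi)=\E\hat\mu(\phi)=\frac m\tau u(\rho\phi).
\]
Let $\theta=\rho_*/\rho$ and $W=ms^2/\tau$. Then $T=\hat\mu(y^2)$, $t^2=\delta^{-5}T$, and by (\ref{e:s}),
\[
\mu(y^2)\le\mu(y^2/\theta)\le W .
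\]

\emph{Step 1: little mass lies above the observed scale.} Let $d(z)=\mu(\min(y^2/z,1))$ and $d(0)=\mu(y>0)$. This function is continuous and nonincreasing, and it tends to zero. Put $D=d(T)$.

If $0<x<d(0)$, choose $z>0$ with $d(z)=x$. Then $D>x$ implies $T<z$. Applying (\ref{e:laptwo}) to each statistic gives
\[
\E e^{-T/z}\le\exp\Big(-\mu\Big(\frac{y^2}{z+y^2}\Big)\Big)\le e^{-x/2}.
\]
Therefore, for all $x>0$,
\begin{equation}\label{e:D}
\Prob(D>x)\le e^{1-x/2},\qquad\text{and so}\quad\E D^2\le20 .
\end{equation}

\emph{Step 2: a fixed threshold.} Let $b(a)=(m/\tau)\,u(h\one_{\{y>a\}})$. Suppose that $A=\{y>a\}$ is nonempty, and put
\[
p=\pi_*(A),\qquad\gamma=\langle\one_A,G_*\one_A\rangle_*/p\in[1,\tau].
\]
On $[1,2\tau-1]$ we have $1/x\le(2\tau-x)/(2\tau-1)$. With Cauchy--Schwarz, this gives
\[
u(h\one_A)^2\le s^2\langle\one_A,\Gamma_*^{-1}\one_A\rangle_*\le s^2p\,\frac{2\tau+1-2\gamma}{2\tau-1}.
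\]
Apply (\ref{e:lapone}) to statistic $k^*$ alone, with $\phi=\one_A/(\delta\tau)$ and $\zeta=\one_A/p$:
\[
\E e^{-\hat\mu(A)/\delta}\le\exp\Big(-\frac{mp}{\delta\tau+\gamma}\Big)\le\frac{\delta\tau+\gamma}{emp}.
\]
Multiplying the two bounds and using (\ref{e:kappa}),
\begin{equation}\label{e:fixed}
b(a)^2\,\E e^{-\hat\mu(y>a)/\delta}\le\frac We\Big(\frac\kappa\tau+\delta\Big).
\end{equation}
This also holds when $A$ is empty.

\emph{Step 3: the random threshold.} Let $a_0=\delta\sqrt W$, $a_1=\sqrt{W/\delta}$ and $\beta=\max_{a\ge a_0}|b(a)|$. If $t\ge a_1$, then
\[
b(t)^2\le(\mu(y^2)/t)^2\le\delta W.
\]
If $t<a_1$, then $T<\delta^4W$, and so $\hat\mu(y>a)\le T/a_0^2<\delta^2$ for every $a\ge a_0$. Markov's inequality and (\ref{e:fixed}), at a value of $a$ attaining $\beta$, give
\[
\beta^2\,\Prob(t<a_1)\le e^{\delta-1}W(\kappa/\tau+\delta).
\]
Since $t^2\ge T$, we always have
\[
|b(t)|\le\beta+a_0\,\mu(y>t)\le\beta+a_0D.
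\]
By Minkowski's inequality, (\ref{e:D}) and $\kappa\le\tau$,
\begin{align*}
\E b(t)^2&\le\delta W+W\Big(\sqrt{e^{\delta-1}(\kappa/\tau+\delta)}+5\delta\Big)^2\\
&\le W\Big(\frac\kappa{e\tau}+C\delta\Big).
\end{align*}
Given lines 1 and 2, the output has bias $-(\tau/m)b(t)$. Its expected squared bias is thus at most $(s^2/m)(\kappa/e+C\delta\tau)$.

\emph{Step 4: the variance.} The third samplers are independent of $S$ and $t$, so (\ref{e:bal}) applies given lines 1 and 2. If $k^*\in S$, then $L\ge n'\rho_*$ and the conditional variance is at most $2\tau s^2/n'$. Otherwise we use $L\ge n\rho$, which bounds it by $(2\tau s^2/n)\,Y/W$, where
\[
Y=\mu(y^2\one_{\{y\le t\}})\le\min(W,\ \delta^{-5}TD).
\]
When $k^*\notin S$, Cauchy--Schwarz gives
\[
T^2\le\hat\mu(y^2\theta)\,\hat\mu(y^2/\theta)\le(T/r)\,\hat\mu(y^2/\theta).
\]
Hence $\E[T;\,k^*\notin S]\le W/r=\delta^8W$. Splitting according to whether $D\le1/\delta$ and using (\ref{e:D}),
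\[
\E[Y;\,k^*\notin S]\le\delta^2W+e^{1-1/(2\delta)}W\le C\delta^2W .
\]

\emph{Step 5: the total.} The mean squared error given line 1 is at most
\[
s^2\Big(\frac{\kappa/e+C\delta\tau}{m}+\frac{2\tau}{n'}+\frac{C\delta^2\tau}{n}\Big).
\]
As $M\to\infty$, we have $M/m\to K/(1-\delta/2)$, $M/n'\to4\delta K$ and $M/n\to4K/\delta$. Average over line 1 using (\ref{e:s}). The price is at most $K(\kappa/e+C\delta\tau)$, and $\tau\le4\kappa$ finishes the proof.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:pilot}:}
Use Network II with $\ell=xK/c$, and fix $k<K$. By Chebyshev's inequality, a pilot run of predetermined length $l\le M$ meets at most $l/\tau+M^{2/3}$ segments with probability $1-o(1)$. The segments are independent. So the pilot of statistic $k$ misses $w_k$ with probability at least
\[
(1-\tau\lambda)^{cM/(K\tau)+qM^{2/3}}-o(1)=e^{-x}-o(1).
\]
The other statistics meet $w_k$ with probability $o(1)$, and at most $r$ statistics are continued after the pilot. Therefore
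\[
\sum_{k<K}\omega_k\ge(K-1)e^{-x}-r-o(1),
\]
and (\ref{e:miss}) gives the claim.\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}:}
Parts (a) and (b) follow from Theorem \ref{th:alg} and Theorem \ref{th:pilot} with $x=1$. Part (c) follows from Theorems \ref{th:all} and \ref{th:alg}. In (d), for every fixed $c>0$ the strategy is a $(c,r)$-strategy once $M$ is large. Choose $x>0$ with $e^{-x}>r/(K-1)$ and let $c\to0$.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{th:multi}:}
Let $\bar\pi=K^{-1}\sum_k\pi_k$. The kernel $\bar P$ of the walk satisfies
\[
\bar\pi(v)\bar P(v,v')=\frac1K\sum_k\pi_k(v)P_k(v,v').
\]
So $\bar P$ is reversible and positive semidefinite. Its Dirichlet form $\bar{\cal E}$ is the average of the forms ${\cal E}_k(\psi)=\langle\psi,(I-P_k)\psi\rangle_k$. By (A2), $(u(\psi)-\pi_k(\psi))^2\le B\,\Var_{\pi_k}\psi$. Consequently,
\[
\Var_{\bar\pi}\psi\le\frac1K\sum_k\pi_k\big((\psi-u(\psi))^2\big)\le(1+B)\tau\,\bar{\cal E}(\psi).
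\]
The walk thus satisfies (A2), and (A1) with $(1+B)\tau$ in place of $\tau$.

Its asymptotic variance $\bar\sigma^2$ is at most $2\langle g,(I-\bar P)^{-1}g\rangle_{\bar\pi}$, where $g=K(f-\bar f)/\rho$. By the variational formula for this quadratic form,
\begin{align*}
\bar\sigma^2&\le2\sup_\psi\big[2u((f-\bar f)\psi)-\bar{\cal E}(\psi)\big]\\
&\le2\sup_\psi\big[2u((f-\bar f)\psi)-{\cal E}_*(\psi)/K\big]\\
&=2K\langle g_*,G_*g_*\rangle_*\le2K\sigma_*^2 ,
\end{align*}
because $G_*\le\Gamma_*$. Apply Lemma \ref{l:ratio} to this single chain with $n=M$ and $\eta=M^{-1/4}$. By (\ref{e:var}), $\Var\,U\le M\bar\sigma^2$, so the price is at most $2K$.

In Network I, a step of $P_k$ from any user is an independent draw from $\pi_k$. The proof of the bound $K/e$ therefore applies unchanged to switching crawlers.\hfill$\square$

\end{document}
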